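# Counting the Pseudo Classes of Nonnegative Orthogonal Feature Selection via Random Tverberg Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many unsupervised feature selection methods learn pseudo class labels and regress them on the features. The model of Li, Sun and Zhang (2024) uses $c$ nonnegative orthonormal label vectors and an $l_{2,1}$ loss. We ask how many of these $c$ pseudo classes are spread over a positive fraction of the samples at an optimal solution. Consider $n$ samples with $d<n$ features from a Gaussian mixture. For uncentered data and a large constant loss weight, we show that the answer is asymptotically $\min\{c,\lfloor n/(n-d)\rfloor\}$, away from the jumps of this function. The other classes collapse onto boundedly many samples. The count is the same for every graph, and the same for well separated clusters as for pure noise. For centered data, every class collapses and the feature selection matrix is exactly zero. The main tool is a sharp threshold in geometric probability: for every $k\ge2$, with high probability, $(k+\varepsilon)m$ Gaussian points in $\mathbb R^m$ can be split into $k$ parts whose convex hulls all contain the centroid.

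## 1. Introduction

High-dimensional data usually contain features that are useless for learning, and the labels that would identify them are often unavailable. A common remedy is to construct labels from the data. For example, MCFS (Cai et al., 2010) regresses Laplacian eigenvectors on the features. NDFS (Li et al., 2012) learns nonnegative orthogonal labels jointly with a least squares regression. RUFS (Qian and Zhai, 2013) combines a matrix factorization with the robust $l_{2,1}$ loss of Nie et al. (2010). More recently, Li, Sun and Zhang (2024) coupled this loss directly with nonnegative spectral clustering, added a ridge term against overfitting, and studied an augmented Lagrangian method for the resulting problem.

However, the analysis in these works concerns algorithms. To our knowledge, the optimal labels themselves have not been described. The last model gives a particular reason to look at them. Its label vectors are normalized in the Euclidean norm, while its loss is of $l_1$ type. Labelling one sample per class and using no features gives loss $c$. Labelling all samples and fitting them with a fixed relative error gives loss of order $\sqrt n$. A large pseudo class can therefore be optimal only if the features nearly interpolate it. We are led to ask how many disjointly supported nonnegative vectors lie in the row space of the data matrix.

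This is a question about convex hulls. Tverberg (1966) showed that $(k-1)(m+1)+1$ points in $\mathbb R^m$ can be split into $k$ parts whose hulls meet, but his theorem does not prescribe where they meet. The stochastic versions of Soberón (2018) and De Loera and Hogan (2020) use partitions chosen independently of the points. Such a part needs about $2m$ points to surround the center of a symmetric distribution (Wendel, 1962). Chan et al. (2025) and White (2025) study Radon partitions of random points. We need the common point to be the centroid and each part to have only about $m$ points, which these results do not provide.

Our contributions are as follows.

- We prove that $km$ is the sharp threshold for the centroid of Gaussian points in $\mathbb R^m$ to be a Tverberg point of order $k$, for every $k\ge2$ (Theorem 7 and Corollary 8).
- We determine the number of large pseudo classes at every global minimizer of the model (Theorem 12). If $d/n$ stays below $1-1/c$, some class collapses, however large the fixed separation of the true clusters. Above this ratio, a large loss weight produces $c$ nearly interpolated classes even from pure noise, despite the ridge term.
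- We show that on centered data the model gives every feature the score zero, unless the loss weight is $O(n^{-1/2})$ (Theorem 13).

Section 2 fixes notation, and Section 3 describes the model and the data. Section 4 proves the geometric theorem, which Section 5 applies to the global minimizers. The last two sections discuss the scope of the results and conclude.

## 2. Preliminaries

For a matrix $Y$, we write $Y_i$ for its $i$-th row, $y_j$ for its $j$-th column, $\|Y\|_2$ for its spectral norm, and $\|Y\|_{2,1}=\sum_i\|Y_i\|_2$. The vector of ones is $\mathbf 1$, and $[n]=\{1,\dots,n\}$. The restriction of $v$ to $T\subseteq[n]$ is $v_T$, and $v_-=\max\{-v,0\}$ entrywise. For $e\ne0$, let $P_e=I-ee^\top/\|e\|_2^2$. A *Gaussian matrix* has independent $N(0,1)$ entries. "With high probability" (w.h.p.) means with probability tending to one.

**Definition 1.** The *effective size* of a unit vector $y$ is $\|y\|_1^2$.

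The scaled indicator of $s$ samples has effective size $s$. Conversely, if $\|y\|_1^2\le s$, then the entries of $y$ outside the $q$ largest have squared sum at most $s/q$.

We use two standard results; see Boucheron et al. (2013) and Cover and Thomas (2006).

**Lemma 2.** *Let $g$ be a $\lambda$-Lipschitz function of a standard Gaussian vector. Then each of the events $g\ge\mathbb Eg+u$ and $g\le\mathbb Eg-u$ has probability at most $e^{-u^2/(2\lambda^2)}$. Also, a $d\times n$ Gaussian matrix $G$ with $d\le n$ satisfies $\|G\|_2\le3\sqrt n$ w.h.p.*

**Lemma 3.** *For a random element $y$ with density $p$, let $h(y)=-\mathbb E\log p(y)$. Then $h(y)\le-\mathbb E\log q(y)$ for every probability density $q$. In particular, $h(y_1,\dots,y_N)\le\sum_ih(y_i)$.*

## 3. The Feature Selection Model on Noisy Data

Let $X\in\mathbb R^{d\times n}$ have the samples as its columns. The model of Li, Sun and Zhang (2024) is

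$$
\begin{aligned}
\min_{W\in\mathbb R^{d\times c},\,Y\in\mathbb R^{n\times c}}\ &f(W,Y):=\operatorname{Tr}(Y^\top LY)+\alpha\|Y-X^\top W\|_{2,1}+\beta\|W\|_{2,1}+\gamma\|W\|_F^2\\
\text{s.t. }\ &Y^\top Y=I_c,\quad Y\ge0 .
\end{aligned}\tag{1}
$$

Here $\alpha>0$, $\beta,\gamma\ge0$, and $L$ is a normalized graph Laplacian. We use only that $0\preceq L\preceq2I$, so the graph may depend on the data in any way. The columns of a feasible $Y$ have disjoint supports, which are the pseudo classes. Feature $i$ receives the score $\|W_i\|_2$.

Taking $W=0$ and coordinate vectors as the columns of $Y$ gives $f\le2c+\alpha c$. Hence every global minimizer satisfies

$$
\|Y-X^\top W\|_{2,1}\le\ell:=c(1+2/\alpha).\tag{2}
$$

**Assumption 4.** The numbers $c$ and $K$ are fixed, $n\to\infty$, and $d/n\to\delta\in[0,1)$. The data are $X=a\mathbf 1^\top+M+G$, where $G$ is Gaussian, $a\in\mathbb R^d$ and $M$ are deterministic, and $\|M\|_2\le K\sqrt n$.

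**Assumption 5.** We have $\|a\|_2\to\infty$ and $\operatorname{rank}M=o(n)$.

Assumption 4 covers a mixture of unit spherical Gaussians whose means lie within distance $K$ of $a$, conditionally on the true labels. The case $M=0$ is pure noise. Assumption 5 then holds if the number of components is fixed and unboundedly many entries of $a$ are bounded away from zero. This models raw intensities or expression levels.

The next lemma says that a fitted vector cannot be small on many more than $d$ samples without being small everywhere. It is an $l_1$ version, with an intercept, of the erasure robustness of Gaussian frames (Fickus and Mixon, 2012; Wang, 2018).

**Lemma 6.** *Let $A=M+G\in\mathbb R^{d\times n}$, where $d\le n$, $G$ is Gaussian, and $M$ is deterministic with $\|M\|_2\le K\sqrt n$. For each $\varepsilon\in(0,1)$ there is $\kappa=\kappa(K,\varepsilon)>0$ such that, w.h.p.,*

$$
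\|v_T\|_1\ge\kappa\max\{n\|w\|_2,\ \sqrt n\,\|v\|_2\}\tag{3}
$$

*for all $v=A^\top w+s\mathbf 1$ with $w\in\mathbb R^d$ and $s\in\mathbb R$, and all $T\subseteq[n]$ with $|T|\ge d+\varepsilon n$.*

**Proof.** Put $K'=K+3$ and $N=\lceil d+\varepsilon n\rceil$. We may assume that $N\le n$ and $\|A\|_2\le K'\sqrt n$. Then

$$
\varepsilon n|s|\le\|v_T\|_1+K'n\|w\|_2,\qquad \|v\|_2\le\sqrt n\,(K'\|w\|_2+|s|).\tag{4}
$$

So it suffices to prove $\|v_T\|_1\ge tn\|w\|_2$ for some constant $t\in(0,1)$.

Suppose this fails, with $\|w\|_2=1$ and $|T|=N$. By (4), $|s|\le B:=(1+K')/\varepsilon$. Take a $(t/K')$-net of the sphere of size at most $(3K'/t)^d$, and a $t$-net of $[-B,B]$ of size at most $3B/t$. Some pair of net points then has $\|v_T\|_1\le3tn$.

For a fixed pair and a fixed $T$, the vector $v_T$ has density at most $1$. Thus this event has probability at most $(6tn)^N/N!\le(17t/\varepsilon)^N$. The union bound gives

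$$
2^n\,\frac{3B}{t}\Big(\frac{3K'}{t}\Big)^d\Big(\frac{17t}{\varepsilon}\Big)^N\le\frac{3B}{t}\Big(\frac{102K't^{\varepsilon}}{\varepsilon}\Big)^n ,
$$

which tends to zero when $t$ is small. ∎

When $d+\varepsilon n\le n$, taking $T=[n]$ in (3) also gives

$$
\|v\|_1\ge\kappa\sqrt n\,\|v\|_2,\qquad\|v\|_2\ge\kappa\sqrt n\,\|w\|_2.\tag{5}
$$

## 4. Tverberg Partitions at the Centroid

In this section we show that a random subspace of codimension $m$ that nearly contains $\mathbf 1$ has as many disjointly supported nonnegative vectors as a dimension count allows.

**Theorem 7.** *Fix integers $k\ge1$ and $c\ge0$. Let $G$ be an $m\times n$ Gaussian matrix, where $n\to\infty$ and $\limsup m/n<1/k$. Let $e\in\mathbb R^n$ be deterministic with $\|e-\mathbf 1\|_2=o(\sqrt n)$. Then, w.h.p., $\ker(GP_e)$ contains $k$ nonzero nonnegative vectors that have disjoint supports and vanish on the last $c$ coordinates.*

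**Corollary 8.** *Fix $k\ge2$ and $\varepsilon>0$, and take $n$ independent standard Gaussian points in $\mathbb R^m$. If $m\to\infty$ and $n\ge(k+\varepsilon)m$, then w.h.p. the points can be partitioned into $k$ parts whose convex hulls all contain the centroid of the $n$ points. If $n<k(m+1)$, then almost surely no such partition exists.*

**Proof.** The columns of $GP_{\mathbf 1}$ are the points minus their centroid, so Theorem 7 gives the first claim. For the second, some part has at most $m$ points and so lies in a hyperplane. Conditionally on that part, the centroid has a density. ∎

We prove Theorem 7 by the second moment method. As in Achlioptas and Naor (2005), the difficulty is to show that independent pairs of candidate solutions dominate. We choose the distribution of the weights to solve an extremal problem, and its optimality gives the required inequality for all $k$ at once.

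### 4.1 An Entropy Inequality on a Union of Rays

Let $k\ge2$. For $x\in\mathbb R^k$ and a square matrix $U=[u_1,\dots,u_k]$ with unit columns, define

$$
Z(U,x)=\sum_{j=1}^k\int_0^\infty e^{-\|zu_j-x\|_2^2/2}\,dz,\qquad\Theta(U,x)=|\det U|^{1/k}Z(U,x).
$$

**Lemma 9.** *The function $\Theta$ attains its maximum $\Theta_*$. At every maximizer, $\langle u_1,x\rangle=\dots=\langle u_k,x\rangle$.*

**Proof.** Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put

$$
F(t)=\int_0^\infty e^{tz-z^2/2}\,dz=\frac{\Phi(t)}{\phi(t)}.
$$

Then $F'=tF+1$. Since $F$ is log-convex, $\omega:=F'/F=t+1/F$ is increasing. We need two numerical values: $F(1)=3.47\ldots<4$ and $F(1.4)=6.13\ldots>6$.

Write $r=\|x\|_2$ and $t_j=\langle u_j,x\rangle$. The $j$-th term of $Z$ is

$$
e^{-r^2/2}F(t_j)=\sqrt{2\pi}\,\Phi(t_j)\,e^{-(r^2-t_j^2)/2}\le\sqrt{2\pi}.
$$

*Step 1: the maximum is attained.* We have $\Theta(I,0)=k\sqrt{\pi/2}\ge\sqrt{2\pi}$, and a small move of $x$ along $\mathbf 1$ strictly increases $\Theta$. Thus $\sup\Theta>\sqrt{2\pi}$.

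Consider a sequence with $r\to\infty$ along which $U$ and $x/r$ converge. If the limit of $U$ is singular, then $\Theta\to0$. Otherwise $t_j/r\to1$ for at most one $j$, and all other terms of $Z$ tend to zero. In both cases $\limsup\Theta\le\sqrt{2\pi}$. So a maximizer exists, and its $U$ is invertible.

*Step 2: optimality conditions.* At a maximizer, put $\bar F=\frac1k\sum_jF(t_j)$ and $\pi_j=F'(t_j)/(k\bar F)$. Let $u_1^*,\dots,u_k^*$ be the basis dual to $u_1,\dots,u_k$. Differentiating $\log\Theta$ gives

$$
x=\sum_j\pi_ju_j,\qquad \tfrac1ku_j^*+\pi_jx=\big(\tfrac1k+\pi_jt_j\big)u_j ,
$$

where the multiplier on the right is found by pairing with $u_j$. Now pair both equations with $x$, and note that $\langle u_j^*,x\rangle=\pi_j$. With $R=r^2+1/k$, the second equation gives

$$
F'(t_j)(R-t_j^2)=\bar F\,t_j\qquad(j\in[k]),\tag{6}
$$

and the first gives

$$
\sum_jg_j=0,\qquad\text{where }g_j:=F(t_j)(r^2-t_j^2)-t_j .\tag{7}
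$$

In particular, (6) shows that $0<t_j\le r$.

*Step 3: $R\le3$.* Suppose that $R>3$, so that $r>\sqrt{2.5}>1.58$. Call $j$ *large* if $t_j>1.4$, and let $p$ be the number of large indices.

If $j$ is not large, then $\omega(t_j)\le\omega(1.4)<1.57<r$. This means $F(t_j)(r-t_j)>1$, and hence $g_j>r$. Every index satisfies $g_j\ge-r$. So (7) forces $p>k/2$. Therefore $p\ge2$ and $k\le2p-1$.

By (6),

$$
g_j=\bar F\,\frac{t_j}{\omega(t_j)}-\frac{F(t_j)}k-t_j .
$$

For $t\ge1.4$ we have $t/\omega(t)=1-1/(tF(t)+1)>0.89$. For such $t$ we also have $t<0.24F(t)$, because $F(t)/t$ increases on $[1,\infty)$. Hence

$$
\sum_{j\text{ large}}g_j\ge\bar F\,(0.89p-1-0.24k)\ge\bar F\,(0.41p-0.76)>0 .
$$

The remaining $g_j$ are positive, which contradicts (7).

*Step 4: the $t_j$ are equal.* Let $H(t)=F'(t)(R-t^2)/t$ on $(0,\sqrt R)$. Using $F''=F+tF'$ and $R\le3$, we get

$$
(\log H)'(t)=t-\frac{2t}{R-t^2}-\frac1{tF'(t)}\le\frac{t(1-t^2)}{3-t^2}-\frac1{tF'(t)} .
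$$

This is negative for $t\ge1$. It is also negative for $t<1$, since then $F'(t)<5$ and so $t^2(1-t^2)F'(t)/(3-t^2)\le5/8$. Thus $H$ is injective. By (6), $H(t_j)=\bar F$ for every $j$. ∎

Let $\mathcal S=\{z\mathbf e_j:z>0,\ j\in[k]\}\subset\mathbb R^k$ be the union of the positive coordinate rays, with length measure. Call a random point $z\mathbf e_J$ of $\mathcal S$ *balanced* if $J$ is uniform on $[k]$.

Fix a maximizer $(U_*,x_*)$, and let $t$ be the common inner product in Lemma 9. Let $\mu$ be the law on $\mathcal S$ with density

$$
\frac{e^{-\|U_*y-x_*\|_2^2/2}}{Z(U_*,x_*)}=\frac{e^{tz-z^2/2}}{kF(t)}\qquad\text{at }y=z\mathbf e_j .\tag{8}
$$

The purpose of Lemma 9 is to ensure that $\mu$ is balanced. Let $\Sigma\succ0$ be the covariance matrix of $\mu$, and set $h_*=\log\Theta_*+\frac12(1+\log k)$.

**Lemma 10.**

*(a) We have $h(\mu)\ge h_*+\frac1{2k}\log\det\Sigma$.*

*(b) Let $y,y'$ be bounded balanced random points with a joint density on $\mathcal S\times\mathcal S$. Then the covariance matrix $Q$ of $(y,y')$ is positive definite, and*

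$$
h(y,y')\le2h_*+\tfrac1{2k}\log\det Q .
$$

**Proof.** (a) By (8), $h(\mu)\ge\log Z(U_*,x_*)+\frac12\operatorname{Tr}(U_*\Sigma U_*^\top)$. Every $k\times k$ matrix $E\succ0$ satisfies

$$
\operatorname{Tr}E\ge1+\log\operatorname{Tr}E\ge1+\log k+\tfrac1k\log\det E .
$$

Applying this to $E=U_*\Sigma U_*^\top$ proves (a).

(b) Suppose a linear function of $(y,y')$ is almost surely constant. On any product of two rays that carries positive mass, both of its coefficients must vanish. Every ray of each factor occurs in such a product, so the function is zero. Thus $Q\succ0$.

Given $\Delta\succ0$, let $B=(k\Delta)^{-1/2}$ and write $B\mathbf e_j=l_ju_j$ with $l_j>0$ and $\|u_j\|_2=1$. For every $\hat y\in\mathbb R^k$, the function

$$
q_{\Delta,\hat y}(z\mathbf e_j)=\frac{l_j\,e^{-\|B(z\mathbf e_j-\hat y)\|_2^2/2}}{Z(U,B\hat y)}
$$

is a probability density on $\mathcal S$. Since $\det U=\det B/\prod_jl_j$, the definition of $\Theta_*$ gives

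$$
\log Z(U,B\hat y)\le\log\Theta_*+\tfrac12\log k+\tfrac1{2k}\log\det\Delta+\tfrac1k\sum_j\log l_j .
$$

Now let $y$ be balanced, and let $\hat y$ be random with $\mathbb E(y-\hat y)(y-\hat y)^\top=\Delta$. Then $\mathbb E\|B(y-\hat y)\|_2^2=1$, and the terms $\log l_j$ cancel by balance. Hence

$$
-\mathbb E\log q_{\Delta,\hat y}(y)\le h_*+\tfrac1{2k}\log\det\Delta.\tag{9}
$$

Let $\Delta'$ be the covariance of $y'$. Let $\hat y(y')$ be the best affine predictor of $y$ from $y'$, with error covariance $\Delta$. By the Schur complement formula, $\det Q=\det\Delta\det\Delta'$. Apply Lemma 3 with the density $q_{\Delta',\mathbb Ey'}(y')\,q_{\Delta,\hat y(y')}(y)$, and use (9) for each factor. ∎

### 4.2 Approximate and Exact Solutions

We first find approximate kernel vectors. The use of concentration to amplify a weak second moment bound follows Frieze (1990). Put $C_0=k+\mathbb E_\mu z^2$.

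**Lemma 11.** *Let $k\ge2$, and let $G$ be an $(N/k)\times N$ Gaussian matrix, where $N\to\infty$ through multiples of $k$. For every $\varepsilon>0$ there is $b>0$ with the following property. For every $\xi>0$, w.h.p. there is $Y\in\mathbb R^{N\times k}$ with rows in $\mathcal S$ such that:*

1. *each ray contains exactly $N/k$ rows;*
2. *at most $\varepsilon N$ rows have length less than $b$;*
3. *$\|Y\|_F^2\le C_0N$ and $\|GP_{\mathbf 1}Y\|_F\le\xi N$.*

**Proof.** Choose $b$ with $\mu(z<b)<\varepsilon$. Given $\xi$, choose $\eta>0$ with $\eta\log(1+C_0/\eta)<\xi^2/4$.

For $\tau\in(0,1)$, let $\mathcal T\subset\mathcal S^N$ consist of the matrices that satisfy items 1 and 2 and whose rows have empirical first and second moments entrywise within $\tau$ of those of $\mu$. On $\mathcal T$ we have $\|Y\|_F^2\le C_0N$. Define

$$
\Xi=\int_{\mathcal T}\exp\Big(-\frac{\|GP_{\mathbf 1}Y\|_F^2}{2\eta N}\Big)dY,\qquad
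\psi(Q)=\frac1{2k}\log\frac{\det Q}{\det(I+Q/\eta)} .
$$

Below, $\zeta$ denotes positive quantities that do not depend on $N$ and tend to zero with $\tau$. All bounds hold for large $N$.

*First moment.* Under $\mu^{\otimes N}$, item 1 has probability at least $(N+1)^{-k}$. Conditionally on item 1, the other conditions defining $\mathcal T$ hold w.h.p., by the law of large numbers. The logarithm of (8) is affine in $(y,yy^\top)$, so the density of $\mu^{\otimes N}$ on $\mathcal T$ is at most $e^{-N(h(\mu)-\zeta)}$. It follows that $\operatorname{vol}\mathcal T\ge e^{N(h(\mu)-\zeta)}$.

The rows of $GP_{\mathbf 1}Y/\sqrt N$ are independent centered Gaussian vectors with covariance $\hat C(Y)=Y^\top P_{\mathbf 1}Y/N$. This is the empirical covariance of the rows of $Y$. By Lemma 10(a),

$$
\mathbb E\,\Xi=\int_{\mathcal T}\det\big(I+\hat C(Y)/\eta\big)^{-N/(2k)}dY\ge e^{N(h_*+\psi(\Sigma)-\zeta)}.\tag{10}
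$$

*Second moment.* In the same way,

$$
\mathbb E\,\Xi^2=\int_{\mathcal T\times\mathcal T}\det\big(I+\hat C([Y,Y'])/\eta\big)^{-N/(2k)}\,dY\,dY'.
$$

The empirical first and second moments of the rows of $[Y,Y']$ lie in a bounded set that does not depend on $N$. Cover this set by finitely many closed cubes of side $\tau$. Let $\mathcal A\subseteq\mathcal T\times\mathcal T$ be the set of pairs whose moments lie in a given cube, and suppose $\operatorname{vol}\mathcal A>0$.

Draw a pair uniformly from $\mathcal A$. Let $(y,y')$ be its first row, and let $Q$ be the covariance of $(y,y')$. The set $\mathcal A$ is invariant under simultaneous row permutations, so all rows have the same law, and $y$ and $y'$ are balanced. Lemmas 3 and 10(b) give

$$
\log\operatorname{vol}\mathcal A\le Nh(y,y')\le N\big(2h_*+\tfrac1{2k}\log\det Q\big).
$$

The moments of $(y,y')$ are the averages over $\mathcal A$ of the empirical moments. By convexity they lie in the same cube. Hence $\hat C([Y,Y'])=Q+O(\tau)$ on $\mathcal A$, and $\mathcal A$ contributes at most $e^{N(2h_*+\psi(Q)+\zeta)}$ to $\mathbb E\,\Xi^2$. Likewise, both diagonal blocks $Q_{11},Q_{22}$ of $Q$ equal $\Sigma+O(\tau)$.

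The scalar function $\log x-\log(1+x/\eta)$ is concave, so $\psi$ is concave on positive definite matrices. It is also invariant under conjugation by $\operatorname{diag}(I,-I)$. Averaging $Q$ with this conjugate gives

$$
\psi(Q)\le\psi(Q_{11})+\psi(Q_{22})\le2\psi(\Sigma)+\zeta .
$$

Summing over the cubes and comparing with (10), we obtain $\mathbb E\,\Xi^2\le e^{\zeta N}(\mathbb E\,\Xi)^2$.

*Concentration.* Let $D=\inf_{Y\in\mathcal T}\|GP_{\mathbf 1}Y\|_F$. Then

$$
\Xi\le\operatorname{vol}(\mathcal T)\,e^{-D^2/(2\eta N)},\qquad \mathbb E\,\Xi\ge\operatorname{vol}(\mathcal T)\,(1+C_0/\eta)^{-N/2}.
$$

By the choice of $\eta$, the event $\Xi\ge\mathbb E\,\Xi/2$ implies $D\le\xi N/2$. The Paley–Zygmund inequality therefore gives $\mathbb P(D\le\xi N/2)\ge e^{-\zeta N}/4$.

As a function of $G$, $D$ is $\sqrt{C_0N}$-Lipschitz. Choose $\tau$ so that $\zeta<\xi^2/(32C_0)$. The lower tail in Lemma 2, with $u=\xi N/4$, forces $\mathbb ED\le3\xi N/4$. The upper tail then gives $D<\xi N$ w.h.p. ∎

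**Proof of Theorem 7.** Choose $\varepsilon>0$ such that $m+3\varepsilon n\le n/k$ for large $n$. Put $N=k\lfloor(n-c)/k\rfloor$. Take $b$ from Lemma 11 and $\kappa=\kappa(0,\varepsilon)$ from Lemma 6, and set $\xi=b\kappa/8$.

Apply Lemma 11 to the first $N$ columns of $G$, completed to $N/k$ rows by independent Gaussian rows. If $k=1$, take $Y=\mathbf 1$ and $b=1$ instead. Extend $Y$ to $n$ rows by zeros.

Let $\mathbf 1'$ be the indicator of $[N]$. Then $\|GP_{\mathbf 1'}Y\|_F\le\xi n$ and $\|P_e-P_{\mathbf 1'}\|_2=o(1)$. Since $\|G\|_2\|Y\|_F=O(n)$ w.h.p., the matrix $\Gamma=GP_e$ satisfies

$$
\|\Gamma y_j\|_2\le2\xi n=b\kappa n/4\qquad(j\in[k]).
$$

The set $T_j=\{i:Y_{ij}\ge b\}$ has size at least $N/k-\varepsilon N\ge m+\varepsilon n$. For a unit vector $w\in\mathbb R^m$ we have $\Gamma^\top w=G^\top w+se$ with $|s|\le\|G\|_2/\|e\|_2\le4$. Lemma 6, with $d=m$, gives

$$
\|(\Gamma^\top w)_{T_j}\|_1\ge\kappa n-4\|e-\mathbf 1\|_1\ge\kappa n/2 .
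$$

Consider the compact convex set $\{\Gamma g:\operatorname{supp}g\subseteq T_j,\ \|g\|_\infty\le b/2\}$. Its support function is at least $b\kappa n/4$ in every unit direction, so it contains the ball of that radius. In particular, it contains $-\Gamma y_j$. For the corresponding $g$, the vector $y_j+g$ lies in $\ker\Gamma$, is nonnegative, and has the same support as $y_j$. ∎

## 5. Analysis of the Global Minimizers

We now return to model (1). The following theorem is our main result.

**Theorem 12.** *Suppose that Assumption 4 holds, and let*

$$
k=\min\Big\{c,\ \Big\lfloor\frac1{1-\delta}\Big\rfloor\Big\}.
$$

*There are constants $C,\theta>0$, depending only on $c,\delta,K$, such that w.h.p. the following statements hold simultaneously for all $L,\alpha,\beta,\gamma$ and all global minimizers $(W,Y)$ of (1).*

*(i) At least $c-k$ columns satisfy*

$$
\|y_j\|_1\le C(1+1/\alpha),\qquad\|X^\top w_j\|_2\le C(1+1/\alpha)/\sqrt n .
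$$

*(ii) Suppose also that Assumption 5 holds, that $k(1-\delta)\ne1$, and that $\alpha\ge C(1+\beta+\gamma/n)$. Then exactly $k$ columns satisfy $\|y_j\|_1\ge\theta\sqrt n$. Each of these columns is nearly interpolated:*

$$
\|y_j-X^\top w_j\|_1\le Cn^{-1/2}\|y_j\|_1 .
$$

Thus, in case (ii), $k$ pseudo classes have effective size of order $n$, and the others have bounded effective size.

**Proof.** Let $k_0=\lfloor1/(1-\delta)\rfloor$, and choose $\varepsilon>0$ with $(k_0+1)(1-\delta-2\varepsilon)>1$. We work on the event of Lemma 6. The lemma applies to each fitted column $v_j=X^\top w_j=(M+G)^\top w_j+(a^\top w_j)\mathbf 1$.

**Part I.** The supports of the $y_j$ are disjoint. So, for large $n$, at most $k_0$ of them have more than $n-d-\varepsilon n$ elements. Take any other column, and let $T$ be the complement of its support. By (2),

$$
\|(v_j)_T\|_1\le\|y_j-v_j\|_1\le\ell .
$$

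Now (3) gives $\|v_j\|_2\le\ell/(\kappa\sqrt n)$. Consequently $\|y_j\|_1\le\ell+\sqrt n\|v_j\|_2\le\ell(1+1/\kappa)$. This proves (i).

**Part II.** Under the hypotheses of (ii), we have $k(1-\delta)<1$, and in particular $\delta>0$. We first construct a good feasible point.

Let $q=\operatorname{rank}M$. Multiplying $X$ on the left by a deterministic orthogonal matrix changes neither its row space nor the law of $G$. When studying the row space, we may therefore assume that $a=\|a\|_2\mathbf e_1$ and that $M$ vanishes outside its first $q+1$ rows.

Let $e$ be the first row of $X$ divided by $\|a\|_2$. Then, w.h.p.,

$$
\|e-\mathbf 1\|_2\le(K+2)\sqrt n/\|a\|_2=o(\sqrt n).
$$

The last $d-q-1$ rows of $X$ are standard Gaussian and independent of $e$. Conditionally on $e$, these rows and $e$ span a uniformly random $(d-q)$-dimensional subspace containing $e$. This is the law of the kernel in Theorem 7 with $m=n-d+q$, and $m/n\to1-\delta<1/k$. That theorem holds for every sequence $e$ obeying the displayed bound, and hence uniformly over such $e$.

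So, w.h.p., the row space of the original $X$ contains $k$ nonnegative unit vectors with disjoint supports that avoid the last $c$ coordinates. Complete them to a feasible $\bar Y$ by $c-k$ coordinate vectors. Let $\bar W$ fit the first $k$ columns exactly and vanish in the others. The loss of this pair is $c-k$.

By (5), $\|\bar W\|_F^2\le c/(\kappa^2n)$, and so $\|\bar W\|_{2,1}\le\sqrt d\,\|\bar W\|_F\le\sqrt c/\kappa$. If $C$ is large enough, then

$$
f(\bar W,\bar Y)\le\alpha(c-k)+2c+\frac{\beta\sqrt c}{\kappa}+\frac{\gamma c}{\kappa^2n}\le\alpha\Big(c-k+\frac14\Big).
$$

Every global minimizer therefore satisfies

$$
\|Y-X^\top W\|_{2,1}\le c-k+\tfrac14.\tag{11}
$$

**Part III.** Put $\theta=\kappa/(4c)$, and suppose that $\|y_j\|_1<\theta\sqrt n$. By (11), $\|v_j\|_1\le\theta\sqrt n+c\le2\theta\sqrt n$ for large $n$. Then (5) gives $\|v_j\|_2\le1/(2c)$. With $S_j=\operatorname{supp}y_j$, we obtain

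$$
\sum_{i\in S_j}\|(Y-X^\top W)_i\|_2\ge\|(y_j-v_j)_{S_j}\|_2\ge1-\frac1{2c}.
$$

The sets $S_j$ are disjoint. So $c-k+1$ such columns would give a loss of at least $c-k+\frac12$, contrary to (11). Hence at least $k$ columns have $\|y_j\|_1\ge\theta\sqrt n$. By (i), there are at most $k$ such columns for large $n$. The interpolation bound follows from (11). ∎

Centering the features removes the large classes altogether. In the proof below, the robust loss treats the labels themselves as outliers, as in $l_1$ decoding (Candès and Tao, 2005). The resulting localization is a graph analogue of compressed modes (Ozoliņš et al., 2013).

**Theorem 13.** *Suppose that Assumption 4 holds, and use the centered data $XP_{\mathbf 1}$ in (1). There is $C=C(c,\delta,K)$ such that the following holds w.h.p. For all $L,\beta,\gamma$ and all $\alpha\ge C/\sqrt n$, every global minimizer has $W=0$, and each column of $Y$ has at most $\max\{1,16/\alpha^2\}$ nonzero entries.*

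**Proof.** Apply Lemma 6 with $\varepsilon=(1-\delta)/2$. Choose $C$ and take $n$ so large that $\alpha\kappa\sqrt n>96c$ and $\kappa\sqrt n\ge16c$. Then $\kappa\sqrt n\ge8\ell$.

Let $(W,Y)$ be a global minimizer, and put $V=P_{\mathbf 1}X^\top W$ and $\nu=\|V\|_F$. Each column $v_j$ satisfies (5) and has zero sum, so $\|(v_j)_-\|_1=\|v_j\|_1/2$. Hence

$$
\|V_-\|_{2,1}\ge\Big\|\sum_i(V_i)_-\Big\|_2\ge\tfrac12\kappa\sqrt n\,\nu .
$$

Define $Y'_{ij}=\max\{Y_{ij}-2\|V_i\|_2,0\}$, and recall that each row of $Y$ has at most one nonzero entry. If $Y'_i\ne0$, then $\|Y_i-V_i\|_2\ge\|Y'_i\|_2+\|V_i\|_2$. If $Y_i'=0$, then $\|Y_i-V_i\|_2\ge\|(V_i)_-\|_2$, because $Y_i\ge0$. Summing over $i$ and using (2), we get

$$
\ell\ge\|Y-V\|_{2,1}\ge\|Y'\|_{2,1}+\tfrac12\kappa\sqrt n\,\nu.\tag{12}
$$

In particular, $\nu\le1/4$.

Since $\|Y-Y'\|_F\le2\nu$, the columns of $Y'$ have norms in $[1-2\nu,1]$. Normalizing them gives a feasible $Y''$ with

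$$
\|Y''-Y\|_F\le4\nu,\qquad\|Y''\|_{2,1}\le\|Y'\|_{2,1}+4\ell\nu .
$$

Replacing $Y$ by $Y''$ changes the trace term by at most $16\sqrt c\,\nu$. By (12),

$$
f(0,Y'')-f(W,Y)\le\nu\big(16\sqrt c+8c+4c\alpha-\tfrac12\alpha\kappa\sqrt n\big).
$$

The factor in parentheses is negative, so optimality forces $\nu=0$. Then $W=0$ by (5).

Finally, suppose that a column of $Y$ has support $S$ with $|S|\ge2$. Its restriction $u>0$ to $S$ is a local minimizer of $u^\top L_{SS}u+\alpha\mathbf 1^\top u$ on the unit sphere. The optimality conditions state that $2L_{SS}u+\alpha\mathbf 1=\lambda u$ and that $2L_{SS}-\lambda I\succeq0$ on $u^\perp$. The first gives $\lambda>0$, and the second gives $\lambda\le4$. Therefore

$$
\alpha\sqrt{|S|}=\|(\lambda I-2L_{SS})u\|_2\le4 .\qquad ∎
$$

**Remark 14.** Theorem 12(i) excludes $c$ large classes whenever $\delta<1-1/c$ and $\alpha\sqrt n\to\infty$. This scale of $\alpha$ is sharp. Suppose that the graph has $c$ regular components of size $n/c$, and that the nonzero eigenvalues of $L$ are at least $\lambda$. The scaled component indicators, with $W=0$, give $f=\alpha\sqrt{cn}$. If this is at most $\lambda/2$, then each optimal $y_j$ has a projection on $\ker L$ of squared norm at least $1/2$. That squared norm is at most $c\|y_j\|_1^2/n$. So all $c$ columns have effective size at least $n/(2c)$.

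## 6. Discussion

**Choice of parameters.** By Theorem 12(ii), a fixed ridge weight $\gamma$ does not stop the model from nearly interpolating pure noise. By Theorem 12(i), when $\delta<1-1/c$, no choice of $\beta$, $\gamma$ or graph prevents collapse for fixed $\alpha$. To retain $c$ large classes in this regime, $\alpha$ must be $O(n^{-1/2})$.

**Benchmark sizes.** Two datasets used by Li, Sun and Zhang (2024) have $d<n$.

| Dataset | $n$ | $d$ | $c$ | $\lfloor n/(n-d)\rfloor$ |
|---|---|---|---|---|
| Isolet | 1560 | 617 | 26 | 1 |
| COIL20 | 1440 | 1024 | 20 | 3 |

Both lie well below the threshold $d/n=1-1/c$. This comparison concerns their dimensions only. The datasets are not Gaussian, our theorems are asymptotic, and the parameter grid used in those experiments includes very small values of $\alpha$.

**Scope.** The proof of Theorem 12(i) applies to every feasible point with $f\le2c+\alpha c$. The proof of (ii) applies to every feasible point within $\alpha/8$ of the optimal value. We make no claim about stationary points with larger objective values, which a local solver may return. We also do not treat $\delta\ge1$, or the exact count at the jumps $k(1-\delta)=1$.

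## 7. Conclusion

We have determined how many large pseudo classes the nonnegative orthogonal $l_{2,1}$ model produces on noisy data with fewer features than samples. For uncentered Gaussian mixtures and a large loss weight, the number is $\min\{c,\lfloor1/(1-\delta)\rfloor\}$ away from the jumps, whatever the clusters and the graph. For centered data, the model selects no feature. The lower bound on the count rests on an entropy inequality on a union of rays, which also gives the sharp threshold for Tverberg partitions of Gaussian points at their centroid.
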